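# Contextual Strongly Convex Simulation Optimization: Minimax Optimality Gaps and Exact Sample-Allocation Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "optimize then predict" approach to contextual strongly convex simulation optimization spends $T$ gradient observations at each of $n$ design covariates, and uses the results to predict the optimal solution at a new covariate. Let $\Gamma=nT$ be the budget, and let $d$ and $q$ be the covariate and decision dimensions. For a $C^{m+1}$ objective, Lin, Luo and Hong (2025) bound the optimality gap by $\Gamma^{-2/(d+2)}$ and, if $m>d/2$, by $\Gamma^{-1+d/(2m)}$, up to logarithms. We show that for every allocation the minimax gap is, up to constant factors,
$$n^{-2m/d}+\Gamma^{-2m/(2m+d)}+(\Gamma T^{q/2})^{-2m/(2m+d+q)}.$$
The best rate is therefore $\Gamma^{-2m/(2m+d)}$, and it is attainable if and only if $\Gamma^{2/(2m+d)}\lesssim T\lesssim\Gamma^{2m/(2m+d)}$. Throughout this range it is attained by smoothing the outputs of a solver whose bias has the optimal order $T^{-m/2}$. We identify the only allocation that is optimal for all $m$, and we also determine the minimax gap when runs are warm-started from earlier ones.

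## 1. Introduction

Many operating decisions must be made as soon as the current conditions are known, although their consequences can be assessed only by slow simulation. Contextual simulation optimization models this situation as
$$\min_{\theta\in\Theta} f(\theta;x):=\mathbb E[F(\theta;x)],$$
where $\theta\in\Theta\subset\mathbb R^q$ is the decision, $x\in\mathcal X\subset\mathbb R^d$ is the covariate and $F$ is the simulation output. We consider objectives that are strongly convex in $\theta$, so that each covariate has a unique optimal solution $\theta_*(x)$.

Following Hong and Jiang (2019), the simulation is done offline, and the literature uses it in two ways. The "predict then optimize" (PTO) approach learns the objective over $\Theta\times\mathcal X$. For example, Fan et al. (2026) use noisy function values and stochastic kriging of smoothness $v$, and obtain the rate $\Gamma^{-v/(2v+d+q)}\sqrt{\log\Gamma}$ for a budget $\Gamma$, without convexity. The "optimize then predict" (OTP) approach solves the problem at $n$ design covariates and learns $\theta_*$ from the solutions. Luo et al. (2024) analyze it with exact solutions. Crépey et al. (2020) learn such solution functions by a single sequential stochastic approximation.

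The closest work is Lin, Luo and Hong (2025), henceforth LLH. They run $T$ steps of averaged stochastic gradient descent (SGD) at each design point, so that $\Gamma=nT$, and bound the solution bias by $\tilde O(1/T)$. For $f\in C^{m+1}$, they obtain the gap $\tilde O_{\rm P}(\Gamma^{-2/(d+2)})$ with nearest neighbors (kNN) or kernel smoothing (KS). With kernel ridge regression (KRR) and $m>d/2$, they obtain $\tilde O_{\rm P}(\Gamma^{-1+d/(2m)})$. To our knowledge these are the best nonparametric guarantees for OTP with inexact solutions.

The allocation rules of LLH minimize upper bounds for one solver and four smoothers. This leaves two questions. (1) *What is the smallest gap that any solver and predictor can achieve with a given $(n,T)$?* (2) *How exact do the offline solutions really have to be?* We answer both.

First, we determine the minimax gap for every $(n,T)$, with no logarithmic factors (Theorem 2). The best rate, $\Gamma^{-2m/(2m+d)}$, is polynomially faster than the KRR rate for every $m>d/2$, and than the kNN and KS rate for every $m\ge2$. We give a necessary and sufficient condition on $T$ for attaining it. The theorem also covers any fixed number of waves of warm-started runs, with adaptively chosen covariates.

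Second, we construct a solver that uses at most $T$ observations and has variance $O(1/T)$ and bias $O(T^{-m/2})$, assuming only finite noise variance (Proposition 2). This bias order cannot be improved at that variance. With this solver, a linear smoother is optimal over the whole optimal range of $T$ (Theorem 1).

Third, we show that $T\asymp\Gamma^{2/(d+2)}$ is the only allocation that is optimal for every $m$. With it, the optimal average gap is attainable when only an upper bound on $m$ is known (Theorem 3).

Several ideas come from earlier work. The exponent $2m/(2m+d)$ is that of nonparametric regression (Stone 1982), where adaptive sampling does not improve it (Castro et al. 2005). At the largest optimal $T$, attaining it requires only classical tools; the difficulty lies in smaller $T$. Without covariates, Duchi et al. (2018) and Woodworth et al. (2021) study optimization with few rounds of interaction, and our lower bound adapts the nested perturbations of the former. Locating the optimum roughly in each run and then pooling nearby gradients is an idea of Salehkaleybar et al. (2021). Zhang et al. (2013) reduce the bias of empirical minimizers to order $T^{-3/2}$, and Asi et al. (2021) obtain bias $T^{-1/2}$ at logarithmic expected cost. Koltchinskii and Zhilova (2021) reduce bias to arbitrary order for known smooth functions of a Gaussian mean.

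Section 2 sets up the framework and Section 3 constructs the solver. Section 4 gives the rates and allocation rules, Section 5 illustrates them, and Section 6 concludes. The longer proofs are in Appendices A–D.

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the dimensions, the domains, the parameters in the assumptions, the number of waves and the fixed orders used by the algorithms. They never depend on $n$, $T$, $x$ or the particular problem. We write $\mathbb B(z,r)$ for a closed ball, $\mathbf e_j$ for a coordinate vector, and $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$.

## 2. The "Optimize then Predict" Framework with Warm Starts

### 2.1. The Problem Class and the Optimal-Solution Function

Let $\Theta$ and $\mathcal X$ be compact and convex with nonempty interiors, and let $g=\nabla_\theta f$. Fix integers $s\ge m\ge1$ and constants $0<\mu<L$ and $\sigma>0$. Fix $\rho\in(0,1]$ smaller than the inradius of $\Theta$, and set $\Theta_\rho=\{\theta:\mathbb B(\theta,\rho)\subset\Theta\}$.

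**Assumption 1.** We have $\mu I\preceq\nabla_\theta^2f\preceq LI$. The partial derivatives of $g$ of orders $1,\dots,m$ in $(\theta,x)$, and of orders $1,\dots,s$ in $\theta$ alone, are continuous and have norm at most $L$.

**Assumption 2.** For all $x$, $\theta_*(x)\in\Theta_\rho$.

**Assumption 3.** An experiment at $(\theta,x)$ returns a fresh draw $G$ from a distribution that depends only on $(\theta,x)$, with $\mathbb EG=g(\theta;x)$ and $\mathbb E\|G-g(\theta;x)\|^2\le\sigma^2$.

By compactness, the smoothness and interiority assumptions of LLH imply Assumptions 1 and 2 with $s=m$ and suitable constants. LLH also bound the linearization error of $g$ quadratically, which holds when $s\ge2$. We allow $s>m$ to account for such extra smoothness in the decision.

**Proposition 1.** *The derivatives of $\theta_*$ up to order $m$ are continuous and bounded by a constant. For all $\theta\in\Theta$ and $x\in\mathcal X$,*
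$$\tfrac\mu2\|\theta-\theta_*(x)\|^2\le f(\theta;x)-f(\theta_*(x);x)\le\tfrac L2\|\theta-\theta_*(x)\|^2,\tag{1}$$
$$\mu\|\theta-\theta_*(x)\|\le\|g(\theta;x)\|\le L\|\theta-\theta_*(x)\|.\tag{2}$$

This is a uniform version of Propositions 1 and 2 of LLH. Since $g(\theta_*(x);x)=0$, the Hessian bounds give (1) and (2). The implicit function theorem gives $\nabla\theta_*=-(\nabla_\theta g)^{-1}\nabla_xg$, and repeated differentiation gives the derivative bounds. By (2), $\mathbb E\|G\|^2\le C$.

### 2.2. The Admissible Procedures

A *run* is a sequence of at most $T$ experiments at one covariate. Its *record* lists the simulated decisions and the observations.

**Definition 1.** An *$(n,T,R)$-procedure* makes at most $n$ runs in total, in $R$ successive waves.

- The number and covariates of the runs in a wave may depend on the records of earlier waves.
- Each decision simulated in a run may depend on those records and on the run's own earlier observations.
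- The prediction $\hat\theta(x)\in\Theta$ is any measurable function of $x$ and all records.

All choices may also depend on a common random seed. The budget is $\Gamma=nT$.

The framework of LLH has $R=1$. It uses a *quasi-uniform* design $x_1,\dots,x_n$, meaning that the fill and separation distances are both of order $n^{-1/d}$, and it predicts by a weighted sum of the solvers' outputs. All our upper bounds use a fixed quasi-uniform design.

### 2.3. The Minimax Optimality Gap

Let $\Delta(x)=\mathbb E[f(\hat\theta(x);x)-f(\theta_*(x);x)]$. Let $\Delta_{\max}$ be its supremum over $\mathcal X$, and $\Delta_{\rm ave}$ its average under the uniform distribution. Define
$$\mathcal M(n,T,R)=\inf_{(n,T,R)\text{-procedures}}\ \sup_{\text{problems satisfying Assumptions 1–3}}\Delta_{\max}.$$
We prove our lower bounds for $\Delta_{\rm ave}$, so the order of $\mathcal M$ is the same under either criterion. By Markov's inequality, upper bounds on $\Delta_{\max}$ imply bounds in probability of the kind stated by LLH.

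## 3. Reducing the Bias of Inexact Solutions

Smoothing reduces the variance of the offline solutions but leaves their common bias. We therefore begin with the solver. The covariate is fixed in this section and omitted from the notation.

### 3.1. Pilot Solutions from SGD

We use Lemma 1 of Rakhlin et al. (2012). For a $\mu$-strongly convex objective on a closed convex set, and unbiased gradients with $\mathbb E\|G\|^2\le\bar G^2$, the $t$-th iterate of projected SGD with step sizes $1/(\mu t)$ satisfies
$$\mathbb E\|\theta_t-\theta_*\|^2\le4\bar G^2/(\mu^2t).\tag{3}$$
The median device of Nemirovski and Yudin (1983) turns this into a bound on higher moments.

**Lemma 1.** *Fix an integer $p\ge2$.*

*(i) If $Y_1,\dots,Y_{2p+1}$ are independent and $\|Y_j-y\|_2\le a$, their coordinatewise median $Y$ satisfies $\|Y-y\|_p\le Ca$.*

*(ii) From $T'\ge0$ observations one can compute a "pilot of order $p$", denoted $\tilde\theta$, with $\|\tilde\theta-\theta_*\|_p\le C(T'+1)^{-1/2}$.*

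*Proof.* If a coordinate of $Y-y$ exceeds $ta$ in absolute value, the same is true for at least $p+1$ of the $Y_j-y$. This has probability at most $2^{2p+1}t^{-2p-2}$, and integration gives (i). For (ii), apply (i) and (3) to $2p+1$ independent SGD executions with $\lfloor T'/(2p+1)\rfloor$ steps each. ∎

Part (ii) needs only the hypotheses of (3). Under Assumption 2, projecting the pilot onto $\Theta_\rho$ does not increase its error.

### 3.2. A Bias-Corrected Solver

Near the pilot, $g$ is close to its polynomial interpolant. A fixed number of Newton-type steps on the interpolant, with a frozen inverse Hessian, gives a polynomial in the interpolated gradient values. A polynomial in unknown means can be estimated without bias from independent batches (Halmos 1946).

Fix an order $\bar s\ge s$. Take nodes $z_1,\dots,z_N$ in the unit ball of $\mathbb R^q$ that are unisolvent for polynomials of degree less than $\bar s$, with Lagrange polynomials $\ell_1,\dots,\ell_N$. For a $q\times q$ matrix $M$ and $a=(a_1,\dots,a_N)\in(\mathbb R^q)^N$, define
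$$u_0=0,\qquad u_{k+1}=u_k-M\sum_{\alpha=1}^N\ell_\alpha(u_k)a_\alpha,\qquad\Psi(M,a)=u_{2\bar s}.\tag{4}$$
The map $\Psi$ is a fixed polynomial. Let $D$ be its degree in $a$.

> **Algorithm 1 (Bias-corrected solver of order $\bar s$).** Set $\delta=T^{-1/2}$.
>
> 1. Compute a pilot $\tilde\theta\in\Theta_\rho$ for $f$, and a pilot $\tilde\theta_j$ for each tilted objective $f(\theta)-\sqrt\delta\,\mathbf e_j^\top\theta$, $j=1,\dots,q$. Each uses $\lfloor T/(2q+2)\rfloor$ observations. Let $M$ have columns $(\tilde\theta_j-\tilde\theta)/\sqrt\delta$.
> 2. For $l\le D$ and $\alpha\le N$, let $\hat a^{(l)}_\alpha$ be $\delta^{-1}$ times the mean of $\lfloor T/(2ND)\rfloor$ new observations at $\tilde\theta+\delta z_\alpha$.
> 3. In each monomial of $\Psi(M,a)$, list the factors that are entries of $a$, with repetition, and replace the $l$-th by the same entry of $\hat a^{(l)}$. Call the result $\hat\Psi$, and return $\bar\theta_T=\tilde\theta+\delta\hat\Psi$.

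The order of the pilots depends only on $(\bar s,q)$ and is specified in the proof. If $T$ is below a suitable constant, the solver returns a fixed point of $\Theta$.

**Proposition 2.** *Under Assumptions 1–3 with $s\le\bar s$, Algorithm 1 uses at most $T$ observations, and*
$$\|\mathbb E\bar\theta_T-\theta_*\|\lesssim T^{-s/2},\qquad\mathbb E\|\bar\theta_T-\theta_*\|^2\lesssim T^{-1}.$$

The proof is in Appendix A. The solver does not need to know $s$.

## 4. Optimal Sample Allocation and Minimax Convergence Rate

Throughout this section Assumptions 1–3 hold, and
$$\gamma=\frac{2m}{2m+d},\qquad\kappa=2+\frac dm+\frac qs,\qquad\lambda=\frac q\kappa.$$

### 4.1. Local Polynomial Smoothing

Fix $\bar m\ge m$; unless stated otherwise, $\bar m=m$. Consider weights $w_i(x)$ that vanish when $\|x_i-x\|>b$ and satisfy $\sum_iw_i(x)\varphi(x_i)=\varphi(x)$ for all polynomials $\varphi$ of degree less than $\bar m$. The *local polynomial (LP) weights* with bandwidth $b$ minimize $\sum_iw_i(x)^2$ among these.

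**Lemma 2.** *Fix an integer $J'$. There is a constant $C_0\ge1$ such that, for $C_0n^{-1/d}\le b\le1$ and all $x\in\mathcal X$, the LP weights exist and*
$$\sum_i|w_i(x)|\le C,\qquad\sum_iw_i(x)^2\le\frac C{nb^d}.\tag{5}$$
*Moreover, the design can be split into $J'$ classes, independently of $x$ and $b$, so that the same holds within each class.*

This is a form of local polynomial reproduction (Wendland 2004), proved in Appendix B. By Taylor's theorem, every $\varphi$ with bounded derivatives up to order $m$ satisfies
$$\Big\|\sum_iw_i(x)\varphi(x_i)-\varphi(x)\Big\|\lesssim b^m.\tag{6}$$

**Lemma 3 (LP).** *Suppose the solutions $\bar\theta_T(x_i)$ are independent, with bias at most $\beta$ in norm and total variance $O(1/T)$. Then, for $b$ as in Lemma 2,*
$$\mathbb E\Big\|\sum_iw_i(x)\bar\theta_T(x_i)-\theta_*(x)\Big\|^2\lesssim b^{2m}+\beta^2+\frac1{\Gamma b^d}.$$

*Proof.* We use the decomposition in Proposition 3 of LLH. The interpolation bias is $O(b^m)$ by (6). The solution-induced bias is at most $\beta\sum_i|w_i|$, and the variance is at most $CT^{-1}\sum_iw_i^2$. Now apply (5). ∎

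**Theorem 1 (LP).** *Run Algorithm 1 independently at each design point. Smooth the outputs with $b=C_0\max\{n^{-1/d},\Gamma^{-1/(2m+d)}\}$ and project onto $\Theta$. Then*
$$\Delta_{\max}\lesssim n^{-2m/d}+\Gamma^{-\gamma}+T^{-s}.$$
*In particular, $\Delta_{\max}\lesssim\Gamma^{-\gamma}$ whenever $\Gamma^{\gamma/s}\lesssim T\lesssim\Gamma^\gamma$.*

*Proof.* Combine (1), Proposition 2 and Lemma 3. If $b>1$, the bound is of constant order and any point of $\Theta$ may be reported. Finally, $n^{-2m/d}\lesssim\Gamma^{-\gamma}$ is equivalent to $T\lesssim\Gamma^\gamma$. ∎

### 4.2. Pooled Gradient Smoothing

For smaller $T$, and for warm starts, we pool the gradient observations of neighboring runs. Define
$$\epsilon_0=T^{-1/2},\qquad\epsilon_k=(\epsilon_{k-1}^q/\Gamma)^{1/\kappa},\qquad r_k=\max\{n^{-m/d},\Gamma^{-\gamma/2},\epsilon_k\}\le1.\tag{7}$$

The recursion has a simple interpretation. Accuracy $\epsilon$ calls for $\epsilon^{-2}$ observations within $\epsilon^{1/m}$ of the target covariate and within $\epsilon^{1/s}$ of its optimal solution. If that solution is known to within $\epsilon_{k-1}$, about $\Gamma\epsilon^{d/m}(\epsilon^{1/s}/\epsilon_{k-1})^q$ observations qualify. The two counts agree at $\epsilon=\epsilon_k$.

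Let $p_k=2(2q+2)^{R-k}$ and $J=2p_0+1$. Split the design into $RJ$ classes by Lemma 2, and assign $J$ classes to each wave. Let $K$ be a bounded kernel supported in the unit ball of $\mathbb R^q$, with integral one and vanishing moments of orders $1,\dots,s-1$. Put $K_h(z)=h^{-q}K(z/h)$ and $T'=\lceil T/2\rceil$.

> **Algorithm 2 (Pooled gradient smoothing).**
>
> **Offline stage.** For $k=1,\dots,R$, set $\epsilon=r_k$, $h=\rho\epsilon^{1/s}$, $b=C_0\epsilon^{1/m}$ and $r=\max\{r_{k-1},h\}$. If $b>1$, let $\check\theta_k$ be a fixed point of $\Theta_\rho$. Otherwise do the following.
>
> 1. Give each run $i$ of the wave a center $c_i$. If $k=1$, it is a pilot of order $p_0$ from the run's first $\lfloor T/2\rfloor$ observations. If $k>1$, it is $\check\theta_{k-1}(x_i)$.
> 2. Run $i$ draws $Z_{i1},\dots,Z_{iT'}$ independently from the density $\pi_i(z)\propto(1+\|z-c_i\|/r)^{-q-1}$ on $\Theta$, and observes $G_{it}$ at $(Z_{it},x_i)$.
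> 3. For a covariate $x$, let $w_i=w_i(x)$ be the LP weight of $x_i$ within its class, with bandwidth $b$. For $\theta\in\Theta_\rho$, let $\hat g(\theta)$ be the coordinatewise median of the $J$ estimates
> $$\hat g_j(\theta)=\sum_{i\in\text{class }j}\frac{w_i}{T'}\sum_{t=1}^{T'}\frac{K_h(Z_{it}-\theta)}{\pi_i(Z_{it})}G_{it}.$$
> 4. Let $\check\theta_k(x)$ minimize $\|\hat g(\theta)\|+\epsilon S(\theta)^4$ over a maximal $\epsilon$-separated subset $\mathcal N$ of $\Theta_\rho$, where
> $$S(\theta)^2=1+nb^d\sum_{i\in\text{wave }k}w_i^2(1+\|\theta-c_i\|/r)^{q+1}.$$
>
> **Online stage.** Report the projection onto $\Theta$ of $\sum_{i=1}^nw_i(x)\check\theta_R(x_i)$, using the LP weights of the whole design with bandwidth $C_0n^{-1/d}$. If this bandwidth exceeds one, report a fixed point.

The heavy tail of $\pi_i$ protects against a poor center. The penalty in Step 4 discounts decisions near which few observations were taken.

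**Lemma 4 (Pooling).** *For all $n,T\ge1$, Algorithm 2 is an $(n,T,R)$-procedure with $\Delta_{\max}\lesssim r_R^2$.*

The proof is in Appendix C.

### 4.3. Arbitrary Solvers and Predictors

**Lemma 5 (Lower bound).** *For all $n,T\ge1$ and every $(n,T,R)$-procedure, some problem with Gaussian noise satisfies Assumptions 1–3 and has $\Delta_{\rm ave}\gtrsim r_R^2$. The bound $\Delta_{\rm ave}\gtrsim\Gamma^{-\gamma}$ also holds for fully sequential algorithms that make $\Gamma$ experiments.*

The proof is in Appendix D. We can now state the main result.

**Theorem 2 (Minimax gap and optimal allocation).** *Fix $R\ge1$.*

*(i) Uniformly over $n,T\ge1$,*
$$\mathcal M(n,T,R)\asymp n^{-2m/d}+\Gamma^{-\gamma}+T^{-\lambda^R}\,\Gamma^{-2(1+\lambda+\dots+\lambda^{R-1})/\kappa}.$$

*(ii) The best rate for a budget $\Gamma$ is $\Gamma^{-\gamma}$. It is attainable if and only if*
$$\Gamma^{\gamma t_R}\lesssim T\lesssim\Gamma^\gamma,\qquad\text{where }t_R=1-\Big(1-\frac1s\Big)\sum_{j=0}^{R-1}\lambda^{-j}.$$

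*(iii) In particular, for $R=1$ and $s=m$,*
$$\mathcal M(n,T,1)\asymp n^{-\frac{2m}d}+\Gamma^{-\frac{2m}{2m+d}}+\big(\Gamma T^{q/2}\big)^{-\frac{2m}{2m+d+q}},$$
*and the optimal allocations are exactly $\Gamma^{2/(2m+d)}\lesssim T\lesssim\Gamma^{2m/(2m+d)}$.*

*Proof.* Lemmas 4 and 5 give $\mathcal M\asymp r_R^2$. Solving (7) shows that $\epsilon_R^2$ is the third term in (i). Since $2/\kappa=\gamma(1-\lambda/s)$, this term equals
$$\Gamma^{-\gamma}\big(\Gamma^{\gamma t_R}/T\big)^{\lambda^R}.$$
It is $O(\Gamma^{-\gamma})$ exactly when $T\gtrsim\Gamma^{\gamma t_R}$. The first term is $O(\Gamma^{-\gamma})$ exactly when $T\lesssim\Gamma^\gamma$. The range is nonempty because $t_R\le1$, which proves (ii). Part (iii) follows by substitution, with $t_1=1/s$. ∎

The theorem has three consequences. First, Theorem 1 covers every optimal allocation for $R=1$. On that range, nonlinear predictors and access to the full records improve only the constant.

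Second, part (iii) connects OTP with PTO. At $T=1$ the rate is $\Gamma^{-2m/(2m+d+q)}$, the rate for learning the gradient over all $d+q$ variables. The price of the decision dimension falls as $T$ grows, and it disappears exactly at $T\asymp\Gamma^{2/(2m+d)}$.

Third, the lower limit on $T$ is the cost of running the solvers separately. If $s\ge2$, then $t_R<0$ for large $R$, because $1/\lambda>1/s$. A fixed number of waves then makes even $T=1$ optimal. When $s=m$, two waves do so if and only if $q\le(m-1)(2m+d)$. If $s=1$, no fixed number of waves widens the range.

### 4.4. Unknown Smoothness

The ranges in Theorem 2(iii) increase with $m$, and at $m=1$ they reduce to $T\asymp\Gamma^{2/(d+2)}$. This is therefore the only one-wave allocation that is optimal for every $m$. It remains to choose the bandwidth, which we do by ordinary hold-out validation.

Fix $\bar m$ and use LP weights of degree $\bar m-1$. At each $x_i$, execute Algorithm 1 twice, with $\bar s=\bar m$ and budget $\lfloor T/2\rfloor$, to obtain independent outputs $Y_i$ and $Y_i'$. For $k=1,\dots,\bar m$, let $F_k$ be the array of LP fits to $Y$ at the design points, with bandwidth $C_0\max\{n^{-1/d},\Gamma^{-1/(2k+d)}\}$.

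Write $\langle a,a'\rangle_n=n^{-1}\sum_ia_i^\top a_i'$, with norm $|\cdot|_n$, and let $\hat k$ minimize $|Y'-F_k|_n$. Predict by smoothing $F_{\hat k}$ with bandwidth $C_0n^{-1/d}$ and projecting onto $\Theta$.

**Theorem 3 (Unknown smoothness).** *With $T\asymp\Gamma^{2/(d+2)}$ and $\Gamma$ large, this procedure has $\Delta_{\rm ave}\lesssim\Gamma^{-2m/(2m+d)}$ simultaneously for all $m=s\in\{1,\dots,\bar m\}$.*

*Proof.* Let $y=\mathbb EY$ and
$$Z=\max_k\frac{|\langle Y'-y,F_k-F_m\rangle_n|}{|F_k-F_m|_n},$$
with $0/0=0$. Conditioning on $Y$ and using Proposition 2 gives $\mathbb EZ^2\le C\bar m/\Gamma$. By the choice of $\hat k$,
$$|F_{\hat k}-y|_n^2-|F_m-y|_n^2\le2\langle Y'-y,F_{\hat k}-F_m\rangle_n\le2Z\big(|F_{\hat k}-y|_n+|F_m-y|_n\big).$$
Hence $|F_{\hat k}-y|_n\le|F_m-y|_n+2Z$.

Proposition 2 gives $|y-\theta_*|_n^2\lesssim T^{-m}\lesssim\Gamma^{-\gamma}$, and Lemma 3 gives $\mathbb E|F_m-\theta_*|_n^2\lesssim\Gamma^{-\gamma}$. Therefore $\mathbb E|F_{\hat k}-\theta_*|_n^2\lesssim\Gamma^{-\gamma}$.

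By Cauchy–Schwarz, (5) and the support of the weights, every array $a$ satisfies $\int_{\mathcal X}\|\sum_iw_i(x)a_i\|^2dx\le C|a|_n^2$. Apply this to $a=F_{\hat k}-\theta_*$, and use (6) and (1). ∎

### 4.5. Discussions

**Optimality of the solution bias.** Suppose a solver has variance $O(1/T)$ and bias at most $\beta$ throughout the class. Take $n=\lceil BT^{s/\gamma-1}\rceil$ with $B$ large. Lemma 3, with the bandwidth of Theorem 1, gives $\mathcal M(n,T,1)\lesssim\beta^2+B^{-\gamma}T^{-s}$. Theorem 2 gives $\mathcal M(n,T,1)\gtrsim B^{-2/\kappa}T^{-s}$. The constants do not depend on $B$, and $2/\kappa<\gamma$. A large fixed $B$ therefore yields $\beta\gtrsim T^{-s/2}$, so Proposition 2 is sharp.

**Comparison with earlier allocation rules.** For $(m,s,R)=(1,2,1)$, the optimal range has the endpoints $\Gamma^{1/(d+2)}$ and $\Gamma^{2/(d+2)}$ that LLH found for kNN and KS. Theorem 2 shows that no other method can move them in that class.

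For a correctly specified linear model of $\theta_*$, LLH obtain $\tilde O_{\rm P}(\Gamma^{-1})$ when $T\gtrsim\Gamma^{1/2}$. With a bounded basis and a well-conditioned normalized Gram matrix, the least-squares weights are $O(1/n)$ and there is no interpolation bias. Algorithm 1 and the proof of Lemma 3 then give $\Delta_{\max}\lesssim T^{-s}+\Gamma^{-1}$. Thus $T\gtrsim\Gamma^{1/s}$ suffices, with no logarithms.

**Dependence on the decision dimension.** The constants in Algorithms 1 and 2 can grow quickly with $q$, and the search over $\mathcal N$ is exponential in $q$. At $T\asymp\Gamma^\gamma$, neither algorithm is needed. With plain SGD and $b=C_0n^{-1/d}$, the triangle inequality, (3), (5) and (6) give
$$\Delta_{\max}\le C'L\big\{B_m^2n^{-2m/d}+\bar G^2/(\mu^2T)\big\}.$$
Here $B_m$ bounds the $m$-th derivatives of $\theta_*$, and $C'$ does not depend on $q$. If $B_m^2$ and $\bar G^2$ are $O(q)$, the gap is $O(q\Gamma^{-\gamma})$. The faster rate is thus compatible with the linear dependence on $q$ reported by LLH.

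## 5. Numerical Illustration

Table 1 evaluates the exponents at $d=10$ and $q=5$, a pair of dimensions used by LLH, with $s=m$ and $R=1$. The entries are computed from the theorems; we report no simulation experiments.

**Table 1.** Exponent $a$ in the rate $\Gamma^{-a}$, and the corresponding range of $\log T/\log\Gamma$.

| $m$ | Best nonparametric $a$ in LLH | Range in LLH | Minimax $a$ | Exact range |
|---|---|---|---|---|
| 2 | 1/6 | [1/12, 1/6) | 2/7 | [1/7, 2/7] |
| 5 | 1/6 | [1/12, 1/6) | 1/2 | [1/10, 1/2] |
| 10 | 1/2 | [1/4, 1/2) | 2/3 | [1/15, 2/3] |
| 20 | 3/4 | [3/8, 3/4) | 4/5 | [1/25, 4/5] |

The allocation $T\asymp\Gamma^{1/6}$ is optimal in every row. With two waves, so is $T=1$.

## 6. Conclusion

We have determined the minimax optimality gap of OTP, up to constants, for every allocation of the budget and every fixed number of waves. This gives the optimal rate $\Gamma^{-2m/(2m+d)}$ and the exact range of per-covariate effort that attains it. The results concern gradient observations in fixed dimensions, and the algorithms use the constants $\mu$ and $\rho$. The sharp dependence on the dimensions, and a computationally cheap replacement for Algorithm 2, remain open.

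## Appendix A. The Bias of the Corrected Solution: Proof of Proposition 2

For bounded $T$ the claim is trivial. We may therefore assume that all batches are nonempty, $\delta\le\rho$ and $\sqrt\delta<\mu\rho$. All simulated decisions then lie in $\Theta$. Steps 1 and 2 each use at most $T/2$ observations.

**The matrix $M$.** Let $\theta_j^*$ minimize the $j$-th tilted objective over $\Theta$. Strong convexity and first-order optimality give
$$\mu\|\theta_j^*-\theta_*\|^2\le g(\theta_j^*)^\top(\theta_j^*-\theta_*)\le\sqrt\delta\,\|\theta_j^*-\theta_*\|.$$
Thus $\|\theta_j^*-\theta_*\|\le\sqrt\delta/\mu<\rho$, so $\theta_j^*$ is interior and $g(\theta_j^*)=\sqrt\delta\,\mathbf e_j$. Pilots of order $p$ have $L^p$ error $O(\delta)$, so $\|M\|_p\le C$.

Let $H=\nabla^2f(\theta_*)$. If $s\ge2$, Taylor's theorem gives $\theta_j^*-\theta_*=\sqrt\delta H^{-1}\mathbf e_j+O(\delta)$. Hence $\|I-MH\|_p\le C\sqrt\delta$.

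Put $u_*=(\theta_*-\tilde\theta)/\delta$ and
$$W=1+\|u_*\|+\|M\|+\mathbf 1\{s\ge2\}\,\delta^{-1/2}\|I-MH\|.$$
Then $\|W\|_p\le C$. Below, $O_W(y)$ denotes a quantity of norm at most $CW^cy$, where the exponent $c$ is bounded in terms of $(\bar s,q)$ alone. Choose $p$ larger than all these finitely many exponents. For deterministic $y$, such a quantity then has expected norm $O(y)$.

**The mean squared error.** Let $a_\alpha=g(\tilde\theta+\delta z_\alpha)/\delta$. By (2), $\|a_\alpha\|\le L\|z_\alpha-u_*\|\le LW$. Given Step 1, the arrays $\hat a^{(l)}$ are independent, with mean $a$ and entrywise variance at most $C/(T\delta^2)=C$. Each monomial of $\hat\Psi$ takes at most one factor from each array. Therefore
$$\mathbb E[\hat\Psi\mid\text{Step 1}]=\Psi(M,a),\qquad\mathbb E[\|\hat\Psi\|^2\mid\text{Step 1}]=O_W(1).$$
Since $\bar\theta_T-\theta_*=\delta(\hat\Psi-u_*)$, the mean squared error is $O(\delta^2)$. This also gives the bias bound when $s=1$.

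**The bias for $s\ge2$.** Define the rescaled Taylor polynomial
$$\mathcal P(u)=\sum_{j=1}^{s-1}\frac{\delta^{j-1}}{j!}\nabla^jg(\theta_*)[u-u_*]^j.$$
Then $a_\alpha-\mathcal P(z_\alpha)=O_W(\delta^{s-1})$. Each iterate $u_k$ in (4) is a fixed polynomial in $(M,a)$, so $u_k=O_W(1)$. Interpolation reproduces $\mathcal P$, and hence
$$\sum_\alpha\ell_\alpha(u_k)a_\alpha=\mathcal P(u_k)+O_W(\delta^{s-1})=H(u_k-u_*)+O_W\big(\delta\|u_k-u_*\|+\delta^{s-1}\big).$$
Substituting in (4), and using $I-MH=O_W(\sqrt\delta)$, gives
$$u_{k+1}-u_*=O_W\big(\sqrt\delta\,\|u_k-u_*\|+\delta^{s-1}\big).$$
By induction, $u_k-u_*=O_W(\delta^{k/2}+\delta^{s-1})$ for $k\le2\bar s$. Consequently,
$$\|\mathbb E\bar\theta_T-\theta_*\|\le\delta\,\mathbb E\|u_{2\bar s}-u_*\|\lesssim\delta^s=T^{-s/2}.\qquad∎$$

## Appendix B. The Smoothing Weights: Proof of Lemma 2

Shrinking a fixed interior ball toward $x$ shows that, for all $x\in\mathcal X$ and $t\le1$, the set $\mathcal X\cap\mathbb B(x,t)$ contains a ball of radius $c_0t$, with $c_0>0$ fixed. We also use two volume comparisons.

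- By separation, a ball of radius $t\ge n^{-1/d}$ contains $O(nt^d)$ design points.
- A ball inside $\mathcal X$ whose radius $t$ is at least twice the fill distance $h_n$ contains at least $(t/(2h_n))^d\gtrsim nt^d$ design points. Indeed, the $h_n$-balls around those points cover the concentric ball of radius $t/2$.

Choose $t=C_1n^{-1/d}$ so that every $\mathbb B(y,t)$ with $y\in\mathcal X$ contains at least $J'$ design points. Taking $C_0\ge C_1$ ensures $t\le1$. The $t$-balls around a maximal $3t$-separated subset of $\mathcal X$ are disjoint. Give each class one point from each ball, and distribute the remaining points arbitrarily. Each class has fill distance at most $4t$, so both comparisons hold for it. The following argument applies to any class and to the whole design.

Fix a unisolvent set for polynomials of degree less than $\bar m$ in the open unit ball of $\mathbb R^d$. By continuity, its points have disjoint neighborhoods inside that ball, of a fixed radius, with the following property. Any choice of one point from each neighborhood is unisolvent, and its Lagrange polynomials are bounded by $C$ on $\mathbb B(0,1/c_0)$.

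Map the unit ball onto a ball of radius $c_0b$ in $\mathcal X\cap\mathbb B(x,b)$. The preimage of $x$ lies in $\mathbb B(0,1/c_0)$. If $C_0$ is large, each mapped neighborhood contains at least $N_0\gtrsim nb^d$ points. Form $N_0$ disjoint unisolvent sets from them, and average their Lagrange weights at $x$.

The averaged weights reproduce polynomials and have sum of squares at most $C/N_0$. The LP weights minimize this sum, which proves the second bound in (5). They have $O(nb^d)$ nonzero entries, so Cauchy–Schwarz gives the first. ∎

## Appendix C. The Error of Pooled Gradient Smoothing: Proof of Lemma 4

Each run uses at most $T$ observations and respects Definition 1. We prove by induction on $k$ that
$$\sup_x\|\check\theta_k(x)-\theta_*(x)\|_{p_k}\le Cr_k.\tag{8}$$
If $b>1$, then $r_k$ is bounded below and (8) is trivial, so assume $b\le1$. By Lemma 1 when $k=1$, and by induction otherwise,
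$$\|c_i-\theta_*(x_i)\|_{p_{k-1}}\le Cr_{k-1}\le Cr.\tag{9}$$

**Step 1: the scales.** We have $r_{k-1}^q/\Gamma\le r_k^\kappa$. This follows from (7) if $r_{k-1}=\epsilon_{k-1}$. Otherwise $\Gamma^{-\gamma/2}\le r_{k-1}\le r_k\le1$, and so $r_{k-1}^q/\Gamma\le r_k^{q+2+d/m}\le r_k^\kappa$. Also $1/\Gamma\le\epsilon^{2+d/m}$. These two facts cover the cases $r=r_{k-1}$ and $r=h$, respectively, of
$$\frac{(r/h)^q}{\Gamma b^d}\le C\epsilon^2.\tag{10}$$

**Step 2: the gradient estimate.** Fix $x$, and condition on all data used to form the centers. The pairs $(Z_{it},G_{it})$ are then independent. For $\theta\in\Theta_\rho$, the ball $\mathbb B(\theta,h)$ lies in $\Theta$. By the moment conditions on $K$ and by (6), the conditional mean of $\hat g_j(\theta)$ is
$$\sum_{i\in\text{class }j}w_i\int K_h(z-\theta)g(z;x_i)\,dz=g(\theta;x)+O(h^s+b^m)=g(\theta;x)+O(\epsilon).$$

We have $1/\pi_i(z)\le Cr^q(1+\|z-c_i\|/r)^{q+1}$ and $h\le r$. Thus $K_h(Z_{it}-\theta)G_{it}/\pi_i(Z_{it})$ has conditional second moment at most
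$$C(r/h)^q(1+\|\theta-c_i\|/r)^{q+1}.$$
By (10), $\hat g_j(\theta)$ has conditional mean squared error at most $C\epsilon^2S(\theta)^2$. The $J$ estimates are conditionally independent, so Lemma 1(i) gives
$$\Big\|\frac{\hat g(\theta)-g(\theta;x)}{\epsilon S(\theta)}\Big\|_{p_0}\le C.\tag{11}$$

**Step 3: a bound over the net.** Let $\Lambda(\theta)=1+\|\theta-\theta_*(x)\|/\epsilon$ and
$$\Xi=\max_{\theta\in\mathcal N}\frac{\|\hat g(\theta)-g(\theta;x)\|}{\epsilon S(\theta)\Lambda(\theta)^{1/2}}.$$
At most $Ct^q$ points of $\mathcal N$ have $\Lambda\le t$, and $p_0/2>q$. Hence (11) gives
$$\mathbb E\,\Xi^{p_0}\le C\sum_{\theta\in\mathcal N}\Lambda(\theta)^{-p_0/2}\le C.$$
Two applications of Young's inequality show that, on $\mathcal N$,
$$\frac{\|\hat g-g\|}\epsilon\le\Xi S\Lambda^{1/2}\le\frac\mu2\Lambda+\frac{\Xi^2S^2}{2\mu}\le\frac\mu2\Lambda+S^4+\frac{\Xi^4}{16\mu^2}.\tag{12}$$

**Step 4: the minimizer.** By (2) and (12), every $\theta\in\mathcal N$ satisfies
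$$\frac{\|\hat g(\theta)\|}\epsilon+S(\theta)^4\ge\frac\mu2\Lambda(\theta)-\mu-\frac{\Xi^4}{16\mu^2}.$$
Fix $\theta^\circ\in\mathcal N$ within $\epsilon$ of $\theta_*(x)$. At $\theta^\circ$ the left side is at most $L+\mu+2S(\theta^\circ)^4+\Xi^4/(16\mu^2)$. Therefore
$$\Lambda(\check\theta_k(x))\le C\big(1+\Xi^4+S(\theta^\circ)^4\big).$$

Since $4p_k\le p_0$, we have $\|\Xi^4\|_{p_k}\le C$. If $w_i\ne0$, then
$$\|\theta^\circ-c_i\|\le\epsilon+Cb+\|c_i-\theta_*(x_i)\|,$$
and $\epsilon+b\lesssim h\le r$ because $s\ge m$. Minkowski's inequality, (5), (9) and $p_{k-1}=2(q+1)p_k$ now give $\|S(\theta^\circ)^2\|_{2p_k}\le C$. This proves (8).

Finally, $p_R=2$. By (5), (6), (8) and the triangle inequality, the online prediction has $L^2$ error $O(r_R+n^{-m/d})=O(r_R)$. Apply (1). ∎

## Appendix D. The Minimax Lower Bound: Proof of Lemma 5

The noise is $N(0,\sigma^2I/q)$ throughout. Let $\nu=(\mu+L)/2$, and choose $\theta^c$ and $\rho_0>0$ with $\mathbb B(\theta^c,\rho+2\rho_0)\subset\Theta$. We may assume $[0,1]^d\subset\mathcal X$, since translating and rescaling $x$ changes only constants, including the small constant $\eta>0$ used below. Padding runs if necessary, we assume that each has exactly $T$ experiments.

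Let $\chi:\mathbb R^d\to[0,1]$ be smooth, supported in $(0,1)^d$, and equal to one on a set of volume at least $1-1/(2R)$. A *cell* is a half-open dyadic subcube $A$ of the unit cube, and $\chi_A$ is the copy of $\chi$ rescaled to $A$.

### D.1. The Terms $n^{-2m/d}$ and $\Gamma^{-\gamma}$

We use Assouad's method (Tsybakov 2009). For signs $\tau=(\tau_A)$ indexed by the cells of side $b$, let
$$u_\tau(x)=\theta^c+\eta b^m\sum_A\tau_A\chi_A(x)\mathbf e_1,\qquad f_\tau(\theta;x)=\tfrac\nu2\|\theta-u_\tau(x)\|^2.$$
For small $\eta$ these problems satisfy the assumptions. Let $P_\tau$ be the law of the seed and the records. Let $\tau^A$ be $\tau$ with the sign of $A$ reversed.

If $\chi_A(x)=1$, the mean squared errors at $x$ under $\tau$ and $\tau^A$ sum to at least $2\eta^2b^{2m}(1-\mathrm{TV}(P_\tau,P_{\tau^A}))$. Suppose that, for every $\tau$, the average of this total variation distance over $A$ is at most $1/2$. Averaging over $\tau$ and $x$ and using (1) then gives a problem with $\Delta_{\rm ave}\gtrsim b^{2m}$.

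The two experiments coincide unless a run is placed in $A$. So the distance is at most $P_\tau(\text{some run lies in }A)$, whose average over $A$ is at most $nb^d$. This permits $b\asymp n^{-1/d}$.

By Pinsker's inequality and the chain rule, the squared distance is also at most $Cb^{2m}$ times the $P_\tau$-expected number of experiments in $A$. Its average over $A$ is at most $C\Gamma b^{2m+d}$. This permits $b\asymp\Gamma^{-1/(2m+d)}$. The latter argument applies to every sequential algorithm, with the function $\chi$ chosen as for $R=1$.

### D.2. The Term $\epsilon_R^2$

**Step 1: the scales.** Let $B\ge1$ be a constant to be chosen in Step 5. The constants $C$ and $\eta$ below do not depend on it. Define
$$\delta_0=T^{-1/2},\qquad\delta_k^\kappa=\delta_{k-1}^q/(B\Gamma).$$
Then $\delta_k\le1$, and $\delta_R\asymp\epsilon_R$ once $B$ is fixed. If $\delta_R<(B\Gamma)^{-\gamma/2}$, Section D.1 already gives the claim. Otherwise the identity
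$$(\delta_{k-1}/\delta_k^{1/s})^q=B\Gamma\delta_k^{2/\gamma}$$
and backward induction give $\delta_0\ge\delta_1\ge\dots\ge\delta_R$.

Put $h_k=\delta_k^{1/s}$, and let $b_k$ be the power of two in $(\delta_k^{1/m}/2,\delta_k^{1/m}]$. Both sequences are nonincreasing, and $b_k\le h_k$.

**Step 2: a random problem.** Draw $u_0$ uniformly from $\mathbb B(\theta^c,\rho_0)$. For each $k=1,\dots,R$ and each cell $A$ of side $b_k$, draw $v_{k,A}$ uniformly from the unit ball of $\mathbb R^q$. All draws are independent. Let $\psi$ be smooth, supported in that unit ball, and equal to one on $\mathbb B(0,1/2)$. Define
$$V_k(x)=\eta\delta_k\sum_A\chi_A(x)v_{k,A},\qquad u_k(x)=u_0+\sum_{j=1}^kV_j(x),$$
$$f_k(\theta;x)=\frac\nu2\|\theta-u_0\|^2-\nu\sum_{j=1}^kV_j(x)^\top\big(\theta-u_{j-1}(x)\big)\,\psi\Big(\frac{\theta-u_{j-1}(x)}{h_j}\Big).$$
With $g_k=\nabla_\theta f_k$ and $\Phi(z)=\psi(z)I+\nabla\psi(z)z^\top$, we have
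$$g_k(\theta;x)-g_{k-1}(\theta;x)=-\nu\,\Phi\Big(\frac{\theta-u_{k-1}(x)}{h_k}\Big)V_k(x).\tag{13}$$

Derivatives of $V_k$ of order $l\le m$ are at most $C\eta\delta_kb_k^{-l}\le C\eta$. Thus the derivatives of $u_{k-1}$ of orders $1,\dots,m$ are $O(\eta)$. Since $b_k\le h_k$, the chain and product rules bound each derivative of (13) of total order $l\le m$ by $C\eta\delta_kb_k^{-l}\le C\eta$. Derivatives of order $l\le s$ in $\theta$ alone are at most $C\eta\delta_kh_k^{-l}\le C\eta$. So $f_R$ satisfies Assumption 1 when $\eta$ is small.

For small $\eta$ we also have $\|u_j(x)-u_{k-1}(x)\|\le\eta R\delta_k\le h_k/4$ for all $j\ge k$. Since $\Phi=I$ on $\mathbb B(0,1/4)$, (13) gives $g_R(u_R(x);x)=0$. Hence $\theta_*=u_R$, and Assumption 2 holds if $\eta R\le\rho_0$.

**Step 3: a target covariate.** For $x_0$ in the unit cube, let $A_1\supset\dots\supset A_R$ be its cells of sides $b_1,\dots,b_R$, and write $v_k=v_{k,A_k}$. Let $\mathcal X_0$ be the set of $x_0$ with $\chi_{A_k}(x_0)=1$ for all $k$. Its volume is at least $1/2$. For $x_0\in\mathcal X_0$,
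$$u_k(x_0)=u_{k-1}(x_0)+\eta\delta_kv_k.\tag{14}$$
If $x\in A_k$, then $\|u_{k-1}(x)-u_{k-1}(x_0)\|\le C\eta b_k\le h_k/4$. Summing (13) over levels $k,\dots,R$ therefore gives
$$\|g_R(\theta;x)-g_{k-1}(\theta;x)\|\le C\delta_k\mathbf 1\{\|\theta-u_{k-1}(x_0)\|\le2h_k\},\qquad x\in A_k.\tag{15}$$

Given $x_0$, *truncate* the procedure as follows. If some wave $k$ is about to place more than $8Rnb_k^d$ runs in $A_k$, stop and report $\theta^c$. Suppose $x_0$ is uniform on $\mathcal X_0$ and independent of the original experiment. The expected number of runs in $A_k$ is then at most $2nb_k^d$. By Markov's inequality and a union bound, truncation occurs with probability at most $1/4$.

Now fix $x_0\in\mathcal X_0$. Let $P$ be the joint law of the random draws, the seed and the records of the truncated procedure on $f_R$. Define $Q$ in the same way, except that runs of wave $k$ located in $A_k$ receive observations with mean $g_{k-1}$.

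Let $\mathcal G_k$ be generated by the seed, all draws other than $v_k$, and the records of waves $1,\dots,k$. *Under $Q$, $v_k$ is independent of $\mathcal G_k$.* To see this, take a run in wave $j\le k$. If it lies in $A_j$, its mean $g_{j-1}$ does not involve $v_k$. Otherwise it lies outside $A_k$, where $g_R$ does not involve $v_k$. Let $\mathcal G_0$ be generated by the seed, so that $u_0$ is independent of $\mathcal G_0$.

**Step 4: a single run rarely finds the perturbation.** The covariates of wave $k$ are $\mathcal G_{k-1}$-measurable. We claim that every decision $\theta_t$ simulated by a run of wave $k$ located in $A_k$ satisfies
$$Q\big(\|\theta_t-u_{k-1}(x_0)\|\le2h_k\mid\mathcal G_{k-1}\big)\le C(h_k/\delta_{k-1})^q.\tag{16}$$

Condition on $\mathcal G_{k-1}$. The law of the run's record $y$ then depends on one uniformly distributed parameter $v$, namely $u_0$ if $k=1$ and $v_{k-1}$ otherwise. Let $p_v(y)$ be its density. The decision $\theta_t$ is a function of $y$. Bounding $p_v$ by its supremum and integrating over $v$ first, we see that the probability in (16) is at most
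$$\sup_\theta\Pr_v\big(\|\theta-u_{k-1}(x_0)\|\le2h_k\big)\cdot\int\sup_vp_v(y)\,dy.\tag{17}$$
The second factor is the integral of Shtarkov (1987).

If $k=1$, the first factor is at most $(2h_1/\rho_0)^q$. The record is equivalent to the variables $\theta_t-G_t/\nu$, $t\le T$, which are i.i.d. $N(u_0,\sigma^2I/(q\nu^2))$. Their mean $\bar y$ is sufficient. For some constant $c>0$, the second factor is therefore at most
$$CT^{q/2}\int_{\mathbb R^q}\exp\big\{-cT\operatorname{dist}(\bar y,\mathbb B(\theta^c,\rho_0))^2\big\}\,d\bar y\le CT^{q/2}=C\delta_0^{-q}.$$

If $k\ge2$, the first factor is at most $(2h_k/(\eta\delta_{k-1}))^q$ by (14). By (13), the $t$-th observation has mean $g_{k-2}(\theta_t;x)+M_tv$, where $M_t$ is determined by $\theta_t$ and $\|M_t\|\le C\delta_{k-1}$. Put
$$U=\frac q{\sigma^2}\sum_{t=1}^TM_t^\top\big(G_t-g_{k-2}(\theta_t;x)\big).$$
For $\|v\|\le1$,
$$\frac{p_v}{p_0}=\exp\Big\{v^\top U-\frac q{2\sigma^2}\sum_t\|M_tv\|^2\Big\}\le e^{\|U\|}\le\sum_{a\in\{\pm1\}^q}e^{a^\top U}.$$
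When $v=0$, successive conditioning on the Gaussian observations gives $\mathbb Ee^{a^\top U}\le\exp(CT\delta_{k-1}^2)\le e^C$, because $\delta_{k-1}\le\delta_0$. So the second factor in (17) is bounded. This proves (16).

**Step 5: conclusion.** By the chain rule, $\mathrm{KL}(Q\|P)$ is $q/(2\sigma^2)$ times the $Q$-expected sum of squared differences between the observation means. Using (15), (16) and the truncation,
$$\mathrm{KL}(Q\|P)\le C\sum_{k=1}^R\delta_k^2\,nb_k^d\,T\Big(\frac{h_k}{\delta_{k-1}}\Big)^q\le C\sum_{k=1}^R\frac{\Gamma\delta_k^\kappa}{\delta_{k-1}^q}=\frac{CR}B.$$
Choose $B$ so large that Pinsker's inequality gives $\mathrm{TV}(P,Q)\le1/4$.

Let $E$ be the event $\|\hat\theta(x_0)-u_R(x_0)\|\le\eta\delta_R/4$. Both $\hat\theta(x_0)$ and $u_{R-1}(x_0)$ are $\mathcal G_R$-measurable. By (14) and the independence of $v_R$, we have $Q(E)\le4^{-q}\le1/4$. Hence $P(E)\le1/2$.

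Finally, take $x_0$ uniform on $\mathcal X_0$ and remove the truncation. The original procedure has error greater than $\eta\delta_R/4$ with probability at least $1/4$. By (1), the mean of $\Delta_{\rm ave}$ over the random problem is at least a constant times $\delta_R^2\asymp\epsilon_R^2$, so some realization attains this bound. Together with Section D.1, this proves the lemma. ∎
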